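\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\M}{\mathbb{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}

\title{Non-Expansive Low-Rank Matrix Truncation with Prescribed Error Tolerance and Sharp Rank Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether a low-rank matrix truncation can be non-expansive, meet a prescribed error tolerance $\varepsilon$, and return nearly minimal ranks, for all inputs and in the Frobenius norm.
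Soft thresholding is non-expansive when its threshold is fixed.
In the low-rank spectral deferred correction method of Li, Jiang and Cheng~\cite{LJC}, the threshold is instead computed from $\varepsilon$.
We show that this operator has Lipschitz constant exactly $\sqrt d$, where $d$ is the smaller matrix dimension.
It can also give an implicit scheme two steady states on a strictly dissipative linear equation.

We then determine what is achievable.
Let $r_\delta(X)$ be the least rank of a matrix within distance $\delta$ of $X$, let $C\ge2$ be an integer, and set $\Lambda=\log_C(1+(C-1)d)$.
If $\varepsilon^2\ge\Lambda\delta^2$, an explicit blockwise shrinkage of the singular values is non-expansive, has error at most $\varepsilon$, and returns rank at most $Cr_\delta(X)$ for every $X$.
If $\varepsilon^2<\lfloor\Lambda\rfloor\delta^2$, no map on the whole matrix space has these three properties.
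The two bounds coincide for infinitely many $d$.
The lower bound holds more generally for every continuous truncation that preserves uniqueness of implicit Euler steady states for all strictly dissipative linear equations.

The dependence on the dimension is specific to the Lipschitz constant one.
For each $\eta>0$, we construct a $(1+\eta)$-Lipschitz truncation with rank at most $2r_\delta(X)$, where $\varepsilon/\delta$ depends only on $\eta$.
\end{abstract}

\section{Introduction}

This paper studies the truncation step of rank-adaptive methods for linear matrix differential equations
\begin{equation}\label{eq:model}
\frac{d}{dt}X(t)=F(X(t)),\qquad F(X)=\sum_{j=1}^s A_jXB_j^\top+G,\qquad X(t)\in\M:=\mathbb{R}^{m_1\times m_2}.
\end{equation}
We write $d=\min(m_1,m_2)$ and use the Frobenius norm.
Step-truncation methods~\cite{RDV}, the rank-adaptive basis update and Galerkin (BUG) method~\cite{CKL} and its merged variant mBUG~\cite{AC} all follow each update by a rank-reducing map $\T:\M\to\M$.
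If $r_\delta(X)$ is the least rank of a matrix within distance $\delta$ of $X$, one would like to have, for all $X,Y\in\M$,
\begin{align}
\|X-\T(X)\|&\le\varepsilon,\label{eq:err}\\
\rank\T(X)&\le C\,r_\delta(X),\label{eq:rank}\\
\|\T(X)-\T(Y)\|&\le\|X-Y\|,\label{eq:ne}
\end{align}
with moderate $C$ and $\varepsilon/\delta$.
The first property controls accuracy and the second controls cost.
The third, non-expansiveness, ensures that a contractive scheme is still contractive after truncation.

Each of the two classical operators misses one of these goals.
The truncated singular value decomposition (SVD) satisfies \eqref{eq:err} and \eqref{eq:rank} with $C=1$ and $\delta=\varepsilon$, but it is discontinuous.
Soft thresholding of singular values~\cite{CCS} with a fixed threshold $\alpha$ satisfies \eqref{eq:ne}.
However, \eqref{eq:err} forces $\alpha\le\varepsilon/\sqrt d$, and \eqref{eq:rank} then requires $\varepsilon/\delta\ge\sqrt d$.
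Bachmayr and Schneider~\cite{BS} obtain quasi-optimal ranks for linear systems, under algebraic or exponential-type singular value decay, by lowering $\alpha$ gradually during a fixed-point iteration.
This technique, which depends on \eqref{eq:ne}, was carried over to time integration in \cite{BDS,BJSV}.
Rank bounds for a step-truncation method based on the truncated SVD are given in \cite{DSZ}.

Li, Jiang and Cheng~\cite{LJC} combine mBUG with spectral deferred correction (SDC)~\cite{DGR} and use a third operator.
Their \emph{soft truncation} $\T^s_\varepsilon$ applies soft thresholding with the largest threshold that keeps the error of the given input within $\varepsilon$.
They recall that soft thresholding is non-expansive, and they observe better rank control than with the truncated SVD in several tests.
The operator $\T^s_\varepsilon$ satisfies \eqref{eq:err}, and \eqref{eq:rank} with $C=2$ and $\delta=\varepsilon/\sqrt2$.
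It is thus natural to ask whether it also satisfies \eqref{eq:ne} and, if not, whether any operator has all three properties.

We answer both questions.
The Lipschitz constant of $\T^s_\varepsilon$ is exactly $\sqrt d$ (Theorem~\ref{thm:soft}).
For an integer $C\ge2$, the least value of $\varepsilon^2/\delta^2$ for which some map on $\M$ satisfies \eqref{eq:err}--\eqref{eq:ne} lies between $\lfloor\Lambda\rfloor$ and $\Lambda$, where
\[
\Lambda=\log_C\bigl(1+(C-1)d\bigr)
\]
(Theorem~\ref{thm:main}).
So a factor of two in the rank reduces the ratio $\varepsilon/\delta$ from $\sqrt d$ to $\sqrt{\log_2(d+1)}$, and this value is exactly optimal when $d+1$ is a power of two.
The lower bound does not assume that $\T$ acts on singular values or has any symmetry.
In contrast, every Lipschitz constant larger than one can be reached with $C=2$ and a ratio independent of $d$ (Theorem~\ref{thm:eta}).
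These theorems compare the output of a truncation with its input. They do not bound ranks along a trajectory of \eqref{eq:model}.

The operator that attains the upper bound is the matrix version of a proximal map from structured sparsity.
The underlying norms are due to Obozinski and Bach~\cite{OB}, and their permutation-invariant case is studied in \cite{SBB}.
Our contribution there is the rank guarantee, the choice of weights, and the proof that no other map does better.
The lower bound combines Brouwer's theorem with monotonicity across widely separated scales.
Topological lower bounds for continuous approximation schemes are classical~\cite{DHM}.
Lipschitz approximation with a fixed number of parameters is treated in \cite{CDPW}, limitations of continuous thresholding at fixed sparsity in \cite{LB}, and the sensitivity of $\ell_1$ regularization to its parameter in \cite{BBH}.
We know of no earlier result on the compatibility of \eqref{eq:err}--\eqref{eq:ne}.

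Section~\ref{sec:background} collects notation and tools.
Section~\ref{sec:method} describes the operator and proves the theorems.
Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusions} lists open questions.

\section{Background review}\label{sec:background}

Section~\ref{sec:notation} fixes the notation.
Section~\ref{sec:euler} relates properties of a truncation to the stability of an implicit scheme.
Section~\ref{sec:tools} recalls two tools for Lipschitz estimates.

\subsection{Notations and preliminaries}\label{sec:notation}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius or Euclidean inner product and norm, and $\|\cdot\|_2$ for the spectral norm.
For $X\in\M$ with singular values $\sigma_1\ge\dots\ge\sigma_d$, set
\[
\tau_k(X)=\Bigl(\sum_{i>k}\sigma_i^2\Bigr)^{1/2}=\min_{\rank Y\le k}\|X-Y\|,\qquad
r_\delta(X)=\min\{k\ge0:\tau_k(X)\le\delta\}.
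\]
As in \cite{LJC}, a \emph{truncation with tolerance $\varepsilon>0$} is a map $\T:\M\to\M$ that satisfies \eqref{eq:err} and never increases the rank.
Its \emph{remainder} is $\R(X)=X-\T(X)$.

Soft thresholding $\mathcal{S}_\alpha$ replaces each $\sigma_i$ by $\max(\sigma_i-\alpha,0)$.
The soft truncation of \cite{LJC} is $\T^s_\varepsilon(X)=0$ for $\|X\|\le\varepsilon$, and otherwise
\begin{equation}\label{eq:soft}
\T^s_\varepsilon(X)=\mathcal{S}_\alpha(X),\qquad\text{where}\quad\sum_{i=1}^d\min(\sigma_i,\alpha)^2=\varepsilon^2 .
\end{equation}
If its output has rank larger than $2k$, then $(2k+1)\alpha^2\le\varepsilon^2$, and so $\tau_k(X)^2\ge\varepsilon^2-k\alpha^2>\varepsilon^2/2$.
This gives \eqref{eq:rank} with $C=2$ and $\delta=\varepsilon/\sqrt2$.

\subsection{The truncated implicit Euler method}\label{sec:euler}

We call $F(X)=\mathcal{L}X+G$ \emph{strictly dissipative} if the linear map $\mathcal L$ satisfies $\langle\mathcal{L}X,X\rangle\le-\nu\|X\|^2$ for some $\nu>0$.
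For such $F$ and $h>0$, consider
\begin{equation}\label{eq:euler}
\widehat X_{n+1}=X_n+hF(\widehat X_{n+1}),\qquad X_{n+1}=\T(\widehat X_{n+1}).
\end{equation}
The mBUG method replaces the first equation by its Galerkin projection onto column and row spaces that contain those of $X_n$.
The steady states of \eqref{eq:euler} are the matrices $\T(\widehat X)$ with
\begin{equation}\label{eq:steady}
\R(\widehat X)=hF(\widehat X).
\end{equation}
We say that $\T$ has a \emph{monotone remainder} if
\begin{equation}\label{eq:mono}
\langle\R(X)-\R(Y),X-Y\rangle\ge0\qquad\text{for all }X,Y\in\M.
\end{equation}
By the Cauchy--Schwarz inequality, every non-expansive $\T$ has a monotone remainder.

\begin{lemma}[Steady states]\label{lem:steady}
Fix $h>0$ and a map $\T:\M\to\M$.
\begin{enumerate}
\item[(i)] If $\T$ is non-expansive and $F$ is strictly dissipative, then \eqref{eq:euler} is a contraction with constant $1/(1+h\nu)$.
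\item[(ii)] The scheme \eqref{eq:euler} has at most one steady state for every strictly dissipative $F$ if and only if $\T$ has a monotone remainder.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $(\mathcal I-h\mathcal L)^{-1}$ has norm at most $1/(1+h\nu)$.
If $X$ and $Y$ solve \eqref{eq:steady}, the left side of \eqref{eq:mono} is at most $-h\nu\|X-Y\|^2$. Hence \eqref{eq:mono} implies uniqueness.

Suppose that \eqref{eq:mono} fails at $X,Y$.
Put $D=X-Y$, $E=(\R(X)-\R(Y))/h$, $\nu=-\langle D,E\rangle/\|D\|^2>0$ and $N=E+\nu D$, so that $\langle N,D\rangle=0$.
Define
\[
\mathcal{L}Z=-\nu Z+\frac{\langle D,Z\rangle N-\langle N,Z\rangle D}{\|D\|^2},\qquad G=\frac{\R(X)}{h}-\mathcal{L}X .
\]
Then $\langle\mathcal LZ,Z\rangle=-\nu\|Z\|^2$ and $\mathcal LD=E$, so both $X$ and $Y$ solve \eqref{eq:steady}.
The two steady states differ, since $\langle\T(X)-\T(Y),D\rangle=(1+h\nu)\|D\|^2>0$.
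\end{proof}

\subsection{Tools for Lipschitz estimates}\label{sec:tools}

The next lemma passes from vectors to matrices without changing the constant.
It uses a known argument with doubly substochastic matrices; see \cite{ACP} for scalar functions of singular values.

\begin{lemma}[Maps acting on singular values]\label{lem:lift}
Let $f:\mathbb R^d\to\mathbb R^d$ be continuous and commute with all signed permutation matrices.
Suppose that, outside the zero set of a nonzero polynomial, $f$ is $C^1$ and $\|Df\|_2\le K$.
Then
\[
U\diag(x)V^\top\longmapsto U\diag(f(x))V^\top,
\]
where $U$ and $V$ have $d$ orthonormal columns, is a well-defined $K$-Lipschitz map on $\M$.
\end{lemma}

\begin{proof}
A segment that starts outside the zero set meets it in finitely many points.
By continuity and density, $f$ is therefore $K$-Lipschitz.

Given two pairs $U,V$ and $U',V'$, let $S_{ij}=(u_i^\top u_j')(v_i^\top v_j')$.
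By the Cauchy--Schwarz inequality, all row and column sums of $(|S_{ij}|)$ are at most one.
Such a matrix is a convex combination of partial permutation matrices, and each signed partial permutation matrix is the mean of two signed permutation matrices.
Hence $S=\sum_\Pi p_\Pi\Pi$ is a convex combination of signed permutation matrices, and for all $y,y'\in\mathbb R^d$,
\[
\|U\diag(y)V^\top-U'\diag(y')V'^\top\|^2=\|y\|^2+\|y'\|^2-2y^\top Sy'=\sum_\Pi p_\Pi\|y-\Pi y'\|^2 .
\]
Apply this to $(f(x),f(x'))$ and to $(x,x')$, and use $\|f(x)-\Pi f(x')\|=\|f(x)-f(\Pi x')\|\le K\|x-\Pi x'\|$.
This gives the Lipschitz bound.
Taking two factorizations of the same matrix shows that the map is well defined.
\end{proof}

We also need the weighted Hardy inequality \cite[Chapter IX]{HLP}.
For weights $\omega_p,\dots,\omega_d>0$ and numbers $c_p,\dots,c_d\ge0$, it reads
\begin{equation}\label{eq:hardy}
\sum_{i=p}^d\omega_i\left(\frac{\sum_{j\ge i}\omega_jc_j}{\sum_{j\ge i}\omega_j}\right)^2\le4\sum_{i=p}^d\omega_ic_i^2 .
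\end{equation}

\section{Truncation method}\label{sec:method}

We define the operator in Section~\ref{sec:block}. Section~\ref{sec:analysis} contains its analysis and the matching lower bound.

\subsection{The block shrinkage operator}\label{sec:block}

A \emph{profile} is a function $\Phi$ on $\{0,\dots,d\}$ with $\Phi(0)=0$ whose increments $\mu_k=\Phi(k)-\Phi(k-1)$ are positive and non-increasing.
The value $\Phi(k)$ is the squared error that may be spent on the first $k$ singular values.
Define
\[
\mathcal B_\Phi=\Bigl\{Z\in\M:\ \sum_{i\le k}\sigma_i(Z)^2\le\Phi(k)\ \text{ for }k=1,\dots,d\Bigr\}.
\]
This set is closed and convex, because $\sum_{i\le k}\sigma_i(Z)^2$ is the maximum of $\|PZ\|^2$ over orthogonal projectors $P$ of rank $k$.
With $\mathcal P_\Phi$ the nearest-point projection onto $\mathcal B_\Phi$, we set
\[
\T^\Phi(X)=X-\mathcal P_\Phi(X).
\]
For vectors, $\mathcal B_\Phi$ is the dual unit ball of the norm $\Omega_2$ of \cite{OB} for the set function $A\mapsto\Phi(|A|)$.
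The linear profile $\Phi(k)=\alpha^2k$ gives $\mathcal S_\alpha$.
For rank factor two, the analysis below leads to the choice
\begin{equation}\label{eq:logprofile}
\Phi(k)=\varepsilon^2\,\frac{\log(k+1)}{\log(d+1)} .
\end{equation}

Algorithm~\ref{alg:block} evaluates $\T^\Phi$ on a matrix of rank $r$.
It needs $\mathcal O(r^2)$ operations after the SVD and uses only the nonzero singular values.
It can therefore be applied to the small core matrix of a low-rank factorization.

\begin{algorithm}[htbp]
\caption{Block shrinkage}\label{alg:block}
\KwIn{profile $\Phi$; reduced SVD $X=\sum_{i=1}^r\sigma_iu_iv_i^\top$ with $\sigma_1\ge\dots\ge\sigma_r>0$}
\KwOut{$\T^\Phi(X)$ in factored form}
Set $b=0$.

\While{$b<r$}{
Compute $\displaystyle\theta=\min_{b<c\le r}\Bigl(\frac{\Phi(c)-\Phi(b)}{\sigma_{b+1}^2+\dots+\sigma_c^2}\Bigr)^{1/2}$, and let $c$ be the largest minimizer.

If $\theta\ge1$, leave the loop.

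Set $y_i=(1-\theta)\sigma_i$ for $b<i\le c$, and then set $b\leftarrow c$.
}
Return $\sum_{i=1}^by_iu_iv_i^\top$.
\end{algorithm}

\subsection{Theoretical analysis}\label{sec:analysis}

We first show that the soft truncation is expansive for $d\ge2$.
We then analyze $\T^\Phi$, prove the lower bound, and combine the two.
Lipschitz constants larger than one are treated last.

\begin{theorem}[Lipschitz constant of the soft truncation]\label{thm:soft}
For every $\varepsilon>0$, the smallest Lipschitz constant of $\T^s_\varepsilon$ on $\M$ is $\sqrt d$.
\end{theorem}

\begin{proof}
Let $f$ be the corresponding map on $\mathbb R^d$.
For $\|x\|>\varepsilon$, the root $\alpha(x)$ of \eqref{eq:soft} is unique and depends continuously on $x$.
There $\|f(x)\|^2\le\|x\|^2-\varepsilon^2$, so $f$ is continuous on all of $\mathbb R^d$.

Outside finitely many quadrics, either $\|x\|<\varepsilon$ and $Df=0$, or $\|x\|>\varepsilon$ and no $|x_i|$ equals $\alpha$.
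In the second case, $A=\{i:|x_i|>\alpha\}$ is nonempty and locally constant.
Let $k=|A|$, let $P_A$ be the coordinate projector, and put $e=P_A\sgn(x)$ and $z=x-P_Ax$.
Then $f(x)=P_Ax-\alpha e$ and $k\alpha^2+\|z\|^2=\varepsilon^2$. Differentiation gives
\[
Df=P_A+\frac{ez^\top}{k\alpha},\qquad
Df\,Df^\top=P_A+\frac{\|z\|^2}{k^2\alpha^2}\,ee^\top,\qquad
\|Df\|_2^2=1+\frac{\|z\|^2}{k\alpha^2}=\frac{\varepsilon^2}{k\alpha^2}.
\]
Since $\varepsilon^2\le d\alpha^2$, Lemma~\ref{lem:lift} gives the upper bound $\sqrt d$.
At $x=(2\varepsilon,t,\dots,t)$ with $0<t<\varepsilon/\sqrt d$, we have $k=1$ and $\alpha^2=\varepsilon^2-(d-1)t^2>t^2$.
As $t$ increases to $\varepsilon/\sqrt d$, $\|Df\|_2^2$ tends to $d$.
The bound is therefore sharp already on diagonal matrices.
\end{proof}

\begin{theorem}[Properties of block shrinkage]\label{thm:block}
For every profile $\Phi$, the map $\T^\Phi$ is a non-expansive truncation with tolerance $\sqrt{\Phi(d)}$, and Algorithm~\ref{alg:block} computes it.
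For $0\le k<l\le d$,
\begin{equation}\label{eq:guarantee}
\rank\T^\Phi(X)\ge l\quad\Longrightarrow\quad\tau_k(X)^2>\Phi(l)-\Phi(k).
\end{equation}
\end{theorem}

\begin{proof}
A projection onto a closed convex set satisfies $\|\mathcal P_\Phi X-\mathcal P_\Phi Y\|^2\le\langle\mathcal P_\Phi X-\mathcal P_\Phi Y,X-Y\rangle$.
Expanding the square shows that $\T^\Phi$ is non-expansive.
Its remainder lies in $\mathcal B_\Phi$ and so has squared norm at most $\Phi(d)$.

Let $0=b_0<\dots<b_J=b$ be the block ends produced by the algorithm, and let $\theta_1,\dots,\theta_J\in(0,1)$ be the factors. The case $J=0$ is allowed.
The squared ratio for the range $(b_{j-1},b_{j+1}]$ is a weighted mean of $\theta_j^2$ and $\theta_{j+1}^2$, and it is at least $\theta_j^2$.
Hence $\theta_1\le\dots\le\theta_J<\theta_{J+1}:=1$.
Put $z_i=\theta_j\sigma_i$ for $b_{j-1}<i\le b_j$, and $z_i=\sigma_i$ for $b<i\le d$.
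The algorithm returns $X-Z$, where $Z=\sum_{i\le r}z_iu_iv_i^\top$. We claim that $Z=\mathcal P_\Phi(X)$.

By the minimality of $\theta_j$ and the stopping rule,
\begin{equation}\label{eq:partial}
\sum_{i\le k}z_i^2\le\Phi(k)\quad\text{for }0\le k\le d,\qquad\text{with equality for }k=b_0,\dots,b_J .
\end{equation}
The $z_i$ are non-increasing inside each block and for $i>b$.
At a block end $0<k=b_j<d$, \eqref{eq:partial} gives $z_k^2\ge\mu_k\ge\mu_{k+1}\ge z_{k+1}^2$.
So the $z_i$ are the ordered singular values of $Z$, and $Z\in\mathcal B_\Phi$.

Let $P_j$ project onto the span of $u_1,\dots,u_{b_j}$. Then
\[
X-Z=\sum_{j=1}^J\bigl(\theta_j^{-1}-\theta_{j+1}^{-1}\bigr)P_jZ,
\]
with nonnegative coefficients. For every $Z'\in\mathcal B_\Phi$,
\[
\langle P_jZ,Z'\rangle\le\|P_jZ\|\,\|P_jZ'\|\le\Phi(b_j)=\langle P_jZ,Z\rangle .
\]
Thus $\langle X-Z,Z'-Z\rangle\le0$, which proves the claim.

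In particular $\rank\T^\Phi(X)=b\le r$. If $k<l\le b$, then \eqref{eq:partial} yields
\[
\tau_k(X)^2\ge\sum_{k<i\le b}\sigma_i^2>\sum_{k<i\le b}z_i^2\ge\Phi(b)-\Phi(k)\ge\Phi(l)-\Phi(k).\qedhere
\]
\end{proof}

To describe the rank guarantees of an arbitrary map $\T$, define for $0\le k<l\le d$
\[
\delta_\T(k,l)=\inf\{\tau_k(X):\ \rank\T(X)\ge l\}.
\]
Every matrix closer than $\delta_\T(k,l)$ to a matrix of rank at most $k$ is mapped to rank less than $l$.
By \eqref{eq:guarantee}, $\delta_{\T^\Phi}(k,l)^2\ge\Phi(l)-\Phi(k)$.
The next theorem shows that guarantees on disjoint ranges of ranks must share a single error budget.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\T:\M\to\M$ be continuous and satisfy \eqref{eq:err} and \eqref{eq:mono} on all of $\M$.
Then, for all integers $0=k_0<k_1<\dots<k_J\le d$,
\begin{equation}\label{eq:budget}
\sum_{j=1}^J\delta_\T(k_{j-1},k_j)^2\le\varepsilon^2 .
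\end{equation}
\end{theorem}

\begin{proof}
We first find, for each $j$, an input whose remainder is large in the $j$-th diagonal block.
We then use \eqref{eq:mono} to produce one input whose remainder is large in all these blocks at once.

Write $\delta_j=\delta_\T(k_{j-1},k_j)$ and $n_j=k_j-k_{j-1}$.
For $Y\in\M$, let $[Y]_j$ be the submatrix with row and column indices in $(k_{j-1},k_j]$.
Block diagonal matrices are padded with zeros when regarded as elements of $\M$.
Let $M\ge\max(1,2\varepsilon)$ and $M_j=M^{2(J+1-j)}$.
Constants in $\mathcal O(\cdot)$ depend only on $\varepsilon$ and $d$.

\emph{Step 1.} We construct $W_j,Q_j\in\mathbb R^{n_j\times n_j}$ recursively so that, with
\[
X_j=\diag(M_1Q_1,\dots,M_{j-1}Q_{j-1},W_j),\qquad Z_j=[\R(X_j)]_j,
\]
we have
\begin{equation}\label{eq:construction}
\|W_j\|\ge\delta_j,\qquad\|W_j-Z_j\|+\|Q_j-Z_j\|=\mathcal O(1/M),\qquad\sigma_{\min}(Q_j)\ge1/M .
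\end{equation}
Suppose that $Q_1,\dots,Q_{j-1}$ are given.
The square matrix $H=\diag(M_1Q_1,\dots,M_{j-1}Q_{j-1})$ has order $k_{j-1}$ and satisfies $\sigma_{\min}(H)\ge M$.
For $W\in\mathbb R^{n_j\times n_j}$, the leading $k_j\times k_j$ submatrix of $\T(\diag(H,W))$ is
\begin{equation}\label{eq:blockmatrix}
\begin{pmatrix}H-R_{11}&-R_{12}\\-R_{21}&W-R_{22}\end{pmatrix},
\end{equation}
where the $R_{ab}$ are blocks of $\R(\diag(H,W))$.
They are continuous in $W$ and have norm at most $\varepsilon$.
Therefore $\|(H-R_{11})^{-1}\|_2\le2/M$, and
\[
g(W)=\frac1MI+R_{22}+R_{21}(H-R_{11})^{-1}R_{12}
\]
is a bounded continuous map on $\mathbb R^{n_j\times n_j}$. For $j=1$, $H$ and the last term are absent.

By Brouwer's theorem, $g$ has a fixed point $W_j$.
At $W=W_j$, the Schur complement of $H-R_{11}$ in \eqref{eq:blockmatrix} equals $I/M$.
So \eqref{eq:blockmatrix} is invertible and $\rank\T(X_j)\ge k_j$. Since $H$ has rank $k_{j-1}$,
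\[
\delta_j\le\tau_{k_{j-1}}(X_j)\le\|W_j\| .
\]
As $Z_j=R_{22}$, the fixed-point equation also gives $\|W_j-Z_j\|\le(\sqrt d+2\varepsilon^2)/M$.
Finally, we obtain $Q_j$ from a full SVD of $Z_j$ by adding $1/M$ to all $n_j$ singular values.
This proves \eqref{eq:construction}.
Because $\|Z_j\|\le\varepsilon$, both $W_j$ and $Q_j$ have norm $\mathcal O(1)$.

\emph{Step 2.} Let $X=\diag(M_1Q_1,\dots,M_JQ_J)$.
The matrices $X$ and $X_j$ agree in their first $j-1$ blocks.
Moreover $M_j\ge M^2$, and $M_i/M_j\le M^{-2}$ for $i>j$. Hence
\[
\frac{X-X_j}{M_j}=\diag(0,\dots,0,Q_j,0,\dots,0)+\mathcal O(M^{-2}).
\]
Dividing \eqref{eq:mono} for the pair $X,X_j$ by $M_j$, and using \eqref{eq:err} and \eqref{eq:construction}, we get
\[
\langle[\R(X)]_j-Z_j,\ Z_j\rangle\ge-\mathcal O(1/M).
\]
Consequently,
\[
\|[\R(X)]_j\|^2\ge\|Z_j\|^2+2\langle[\R(X)]_j-Z_j,Z_j\rangle\ge\|W_j\|^2-\mathcal O(1/M)\ge\delta_j^2-\mathcal O(1/M).
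\]
The blocks are disjoint, so $\varepsilon^2\ge\|\R(X)\|^2\ge\sum_j\delta_j^2-\mathcal O(1/M)$.
Letting $M\to\infty$ gives \eqref{eq:budget}.
\end{proof}

\begin{theorem}[Sharp relation between tolerance and rank]\label{thm:main}
Let $\varepsilon,\delta>0$ and let $C\ge1$ be an integer.
Set $\Lambda=\log_C(1+(C-1)d)$ if $C\ge2$, and $\Lambda=d$ if $C=1$.
\begin{enumerate}
\item[(i)] If $\varepsilon^2\ge\Lambda\delta^2$, then $\T^\Phi$ satisfies \eqref{eq:err}, \eqref{eq:rank} and \eqref{eq:ne} for the profile $\Phi(k)=\delta^2\log_C(1+(C-1)k)$, read as $\Phi(k)=\delta^2k$ when $C=1$.
\item[(ii)] If a continuous map satisfies \eqref{eq:err}, \eqref{eq:rank} and \eqref{eq:mono} on all of $\M$, then $\varepsilon^2\ge\lfloor\Lambda\rfloor\delta^2$. In particular, this holds for every map that satisfies \eqref{eq:err}--\eqref{eq:ne}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The profile satisfies $\Phi(d)=\Lambda\delta^2\le\varepsilon^2$, so Theorem~\ref{thm:block} gives \eqref{eq:err} and \eqref{eq:ne}.
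Since $1+(C-1)(Ck+1)=C(1+(C-1)k)$, we have $\Phi(Ck+1)-\Phi(k)=\delta^2$ whenever $Ck+1\le d$. This also holds for $C=1$.
Let $k=r_\delta(X)$.
If $\rank\T^\Phi(X)\ge Ck+1$, then \eqref{eq:guarantee} gives $\tau_k(X)>\delta$, a contradiction.

(ii) If $\rank\T(X)\ge Ck+1$, then \eqref{eq:rank} gives $r_\delta(X)>k$, that is, $\tau_k(X)>\delta$.
Hence $\delta_\T(k,Ck+1)\ge\delta$.
The sequence $k_0=0$, $k_j=Ck_{j-1}+1$ equals $1+C+\dots+C^{j-1}$, and $k_j\le d$ exactly when $j\le\Lambda$.
Now apply \eqref{eq:budget} with $J=\lfloor\Lambda\rfloor$.
\end{proof}

\begin{remark}[Other rank guarantees]
For $C\ge2$, the last proof gives $d<k_{J+1}\le2C^{\varepsilon^2/\delta^2}$.
With $\varepsilon/\delta$ fixed, the rank factor must therefore grow like a power of $d$.
A weaker guarantee $\rank\T(X)\le\gamma(r_\delta(X))$, with any fixed non-decreasing integer function $\gamma(k)\ge k$, also fails for large $d$.
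To see this, take $k_j=\gamma(k_{j-1})+1$ in \eqref{eq:budget}.
\end{remark}

\begin{remark}[No profile can be improved]
Let $\Phi(d)=\varepsilon^2$, and let $\T$ be as in Theorem~\ref{thm:lower}.
If $\delta_\T(k,l)^2\ge\Phi(l)-\Phi(k)$ for all pairs, then equality holds for all pairs, by \eqref{eq:budget} applied to $0\le k<l\le d$.
So no such $\T$ can improve one rank guarantee of $\T^\Phi$ without weakening another.
\end{remark}

\begin{remark}[A profile independent of $d$]
Put $\ell_k=\log_2(k+1)$ and $\Phi(k)=\varepsilon^2\ell_k/(1+\ell_k)$.
Then $\Phi(2k+1)-\Phi(k)=\varepsilon^2/((1+\ell_k)(2+\ell_k))$.
In every dimension, $\T^\Phi$ is non-expansive, has tolerance $\varepsilon$, and returns rank at most $2k$ whenever $\tau_k(X)\le\varepsilon/(2+\ell_k)$.
By \eqref{eq:budget} with $k_j=2^j-1$, no non-expansive truncation achieves this with $c\varepsilon/\sqrt{2+\ell_k}$ for a fixed $c>0$ and large $d$.
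\end{remark}

The dependence on $d$ disappears as soon as any expansion is allowed.

\begin{theorem}[Lipschitz constants larger than one]\label{thm:eta}
Let $\eta,\delta>0$ and $\varepsilon=\sqrt3\,(1+1/\eta)^2\delta$.
In every dimension, there is a $(1+\eta)$-Lipschitz truncation $\T$ with tolerance $\varepsilon$ such that $\rank\T(X)\le2r_\delta(X)$ for all $X$.
\end{theorem}

\begin{proof}
Put $a=\sqrt2\,\delta$ and $b=a(1+1/\eta)^3$, and define for $t\ge0$
\[
\theta(t)=\min\{1,(a/t)^{1/3}\},\qquad w(t)=\min\{1,(1+\eta)(1-\theta(t))\},
\]
with $\theta(0)=1$. Then $w=0$ on $[0,a]$, and $w(t)=1$ exactly when $t\ge b$.
Let $\T$ act on singular values by
\[
f_i(x)=x_i\,w(t_i),\qquad t_i^2=\sum_{j=1}^d\min(x_i^2,x_j^2).
\]
The map $f$ is continuous and commutes with signed permutations, so we may assume $x_1\ge\dots\ge x_d\ge0$.
Then
\[
t_1\ge\dots\ge t_d,\qquad t_i^2=ix_i^2+\sum_{j>i}x_j^2\ \ge\ T_i:=\sum_{j\ge i}x_j^2 .
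\]

\emph{Rank.} Zero entries remain zero, so the rank does not increase.
If $\sum_{j>k}x_j^2\le\delta^2$ and $i>2k$, then $ix_i^2\le2(i-k)x_i^2\le2\sum_{k<j\le i}x_j^2$.
Hence $t_i^2\le2\delta^2=a^2$ and $f_i(x)=0$.

For the other two estimates, continuity and Lemma~\ref{lem:lift} allow us to assume that the $x_i$ are positive and distinct and that no $t_i$ equals $a$ or $b$.
The set $I=\{i:t_i<b\}$ is empty or of the form $\{p,\dots,d\}$.
For $i\notin I$, we have $f_i=x_i$ near $x$.
Write $\theta_i=\theta(t_i)$, which is non-decreasing in $i$.

\emph{Error.} For $i\in I$, we have $0\le1-w(t_i)\le\theta_i\le(a^2/T_i)^{1/6}$ and $T_i<b^2$.
With $T_{d+1}=0$, it follows that
\[
\|x-f(x)\|^2\le a^{2/3}\sum_{i\in I}\frac{T_i-T_{i+1}}{T_i^{1/3}}\le a^{2/3}\int_0^{b^2}u^{-1/3}\,du=\tfrac32a^{2/3}b^{4/3}=\varepsilon^2 .
\]

\emph{Lipschitz constant.} For $v\in\mathbb R^d$ and $i\in I$,
\[
(Df\,v)_i=(1+\eta)\bigl[(1-\theta_i)v_i+\theta_ig_i\bigr],\qquad
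g_i=-\frac{x_i\theta'(t_i)}{\theta_it_i}\Bigl(ix_iv_i+\sum_{j>i}x_jv_j\Bigr).
\]
Put $u_j=\sqrt{\theta_j}\,|v_j|$.
We have $|\theta'(t)|\le\theta(t)/(3t)$, $ix_i^2\le t_i^2$, $T_i\le t_i^2$, and $\theta_i\le\theta_j$ for $j\ge i$. These give
\[
\sqrt{\theta_i}\,|g_i|\le\frac13\Bigl(u_i+\frac{x_i}{T_i}\sum_{j\ge i}x_ju_j\Bigr).
\]
The triangle inequality and \eqref{eq:hardy}, with $\omega_j=x_j^2$ and $c_j=u_j/x_j$, now yield
\[
\sum_{i\in I}\theta_ig_i^2\le\frac{(1+2)^2}{9}\sum_{i\in I}u_i^2=\sum_{i\in I}\theta_iv_i^2 .
\]
By convexity of the square,
\[
\sum_{i\in I}(Df\,v)_i^2\le(1+\eta)^2\sum_{i\in I}\bigl[(1-\theta_i)v_i^2+\theta_ig_i^2\bigr]\le(1+\eta)^2\sum_{i\in I}v_i^2 .
\]
Since $(Df\,v)_i=v_i$ for $i\notin I$, we have $\|Df\|_2\le1+\eta$, and Lemma~\ref{lem:lift} applies.
\end{proof}

\section{Examples}\label{sec:examples}

Table~\ref{tab:compare} compares the operators at a common tolerance $\varepsilon$.
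For $d=200$, the size used in \cite{LJC}, the ratio $\varepsilon/\delta$ is about $14.1$ for a fixed threshold and $2.8$ for block shrinkage.
For $d=10^6$, the values are $1000$ and about $4.5$.
The two examples below are exact and involve no numerical computation.

\begin{table}[htbp]
\caption{Truncations with tolerance $\varepsilon$ and rank at most $Cr_\delta(X)$.}\label{tab:compare}
\centering
\begin{tabular}{lccc}
\toprule
Operator & Lipschitz bound & $C$ & $\varepsilon/\delta$\\
\midrule
Truncated SVD & none & $1$ & $1$\\
Soft truncation $\T^s_\varepsilon$ & $\sqrt d$ & $2$ & $\sqrt2$\\
Fixed threshold $\mathcal S_{\varepsilon/\sqrt d}$ & $1$ & $1$ & $\sqrt d$\\
Block shrinkage with \eqref{eq:logprofile} & $1$ & $2$ & $\sqrt{\log_2(d+1)}$\\
Theorem~\ref{thm:eta} & $1+\eta$ & $2$ & $\sqrt3\,(1+1/\eta)^2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}[Two steady states]
Let $m_1=m_2=2$, $0<\varepsilon<1$ and $0<h\le1/7$. With $A=e_2e_1^\top$, take
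\[
F(X)=-\tfrac14X+AXA^\top-A^\top XA+\diag\bigl(\tfrac14+\tfrac\varepsilon h,\,-1\bigr).
\]
This is strictly dissipative with $\nu=1/4$, so \eqref{eq:model} has one equilibrium, which attracts all solutions.
On diagonal matrices, the linear part of $F$ is $(x_1,x_2)\mapsto(-x_1/4-x_2,\ x_1-x_2/4)$.
Define
\[
\widehat X=\diag(1,0),\qquad
\widehat Y=\widehat X+\frac{\varepsilon}{17h}\diag\bigl(4+6\sqrt2,\ 16-10\sqrt2\bigr).
\]
Substitution gives $hF(\widehat X)=\diag(\varepsilon,0)$ and $hF(\widehat Y)=\varepsilon I/\sqrt2$.
Both singular values of $\widehat Y$ exceed $\varepsilon/\sqrt2$, so these two matrices are also the remainders of $\T^s_\varepsilon$ at $\widehat X$ and $\widehat Y$.
By \eqref{eq:steady}, the scheme \eqref{eq:euler} with soft truncation has the steady states
\[
\diag(1-\varepsilon,0)\qquad\text{and}\qquad\widehat Y-\frac{\varepsilon}{\sqrt2}I .
\]
They have ranks one and two, and their distance exceeds $0.7\varepsilon/h$, which is the scale of the accumulated truncation error.

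Both are also steady states of mBUG with soft truncation.
In each case, the Galerkin space contains the solution of the full implicit Euler equation, so the projection has no effect.
With $\T^\Phi$, the scheme \eqref{eq:euler} has a single, globally attracting steady state by Lemma~\ref{lem:steady}.
\end{example}

\begin{example}[Truncated correction sweeps]
Let $\Psi$ be a contraction on $\M^P$ with constant $q<1$ in the norm $\max_m\|X_m\|$, and let $\mathbf X^*$ be its fixed point.
A Picard sweep on $P$ collocation nodes is such a map when $h$ is small, with $q=\mathcal O(h)$.
Suppose that after each sweep we truncate every component by $\T^\Phi$ with the profile \eqref{eq:logprofile}.
Put $\Lambda=\log_2(d+1)$ and $\delta=\varepsilon/\sqrt\Lambda$.

As for a fixed threshold \cite[Lemma 4.1]{BS}, the truncated sweeps converge at rate $q$ to a unique limit $\mathbf Y$.
Here \eqref{eq:err} gives the a priori bound $\max_m\|Y_m-X_m^*\|\le\varepsilon/(1-q)$.
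If $q\le1/(1+2\sqrt\Lambda)$, then $\Psi(\mathbf Y)$ lies within $q\varepsilon/(1-q)\le\delta/2$ of $\mathbf X^*$. Hence
\[
\rank Y_m\le2r_\delta\bigl(\Psi(\mathbf Y)_m\bigr)\le2r_{\delta/2}(X_m^*).
\]
This requires neither threshold adaptation nor an assumption on the decay of singular values.

With $\T=\T^s_\varepsilon$, convergence can fail for any $q\in(1/\sqrt d,1)$, already for $P=1$.
By Theorem~\ref{thm:soft}, there are $X,Y$ such that $D=\T(Y)-\T(X)$ satisfies $q\|D\|>\|X-Y\|$.
The affine map
\[
\Psi(Z)=Y+\frac{\langle Z-\T(X),D\rangle}{\|D\|^2}(X-Y)
\]
has Lipschitz constant less than $q$, and $\T\circ\Psi$ exchanges $\T(X)$ and $\T(Y)$.
\end{example}

\section{Conclusions and future work}\label{sec:conclusions}

We have determined how much rank optimality a non-expansive truncation with a prescribed Frobenius tolerance must give up.
For rank factor two, the best possible value of $\varepsilon^2/\delta^2$ is $\log_2(d+1)$ up to rounding, and block shrinkage attains it.
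Choosing the soft threshold from the tolerance avoids this loss, but has Lipschitz constant $\sqrt d$.
Block shrinkage meets the two requirements placed on a truncation in \cite{LJC}, so it can be used in SDC-mBUG with the same tolerances.

Several questions remain.
The Galerkin spaces of SDC-mBUG depend on the data, and we have not shown that the complete step is contractive.
The proof of Theorem~\ref{thm:lower} uses inputs of unbounded norm, and we do not know the sharp bound on a ball of given radius.
The optimal dependence on $\eta$ in Theorem~\ref{thm:eta} is also open.
Tensor formats and numerical tests of the ranks along trajectories are left for future work.

\end{document}
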